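\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\bar u}
\newcommand{\bv}{\bar v}

\title{\LARGE \bf Which Equilibria of a Dissipative PDE with Convection\\ Admit a Bounded Global Inverse Optimal Feedback?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convection-reaction-diffusion systems in any space dimension, with Dirichlet actuation on an open part of the boundary, assuming that bounded inputs produce ultimately bounded states. We prove that the set of equilibria that can be stabilized globally, and locally exponentially, by a bounded smooth static feedback is either empty or exactly one connected component of the set of all equilibria. The feedback uses finitely many modes and finitely many suitably chosen actuators. When this set is nonempty, each of its points has a global control Lyapunov function (CLF) and a well-posed inverse optimal feedback, while no other equilibrium has a CLF with bounded inputs or a bounded continuous global stabilizer. The set is nonempty for scalar equations with quadratic convection, a reaction whose derivative grows at most linearly, and an actuated inflow boundary. For these equations on an interval actuated at the inflow end, the origin has a CLF if and only if it is globally asymptotically controllable, which holds for every odd reaction. This equivalence fails for a system of two equations.
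\end{abstract}

\section{Introduction and Main Results}

Belhadjoudja, Krsti\'c, Maghenem, and Witrant \cite{cardano,source} proposed to use convection to obtain CLFs and inverse optimal boundary controllers that work globally for unstable nonlinear PDEs. Their analysis takes the existence of closed-loop solutions for granted. In this paper we determine when the goal can be reached with bounded inputs. Convection does help: a strong inflow makes one steady state globally attracting. Our main result is that global stabilizability by static feedback then spreads to every steady state connected to that one, and to no other.

\subsection{Problem Statement and Prior Work}

Let $\Omega\subset\mathbb{R}^d$, $d\ge1$, be a smooth bounded connected domain with outer normal $\nu$, and let $\Gamma$ be a nonempty relatively open subset of $\partial\Omega$. The plant is
\begin{equation}\label{plant}
\begin{aligned}
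u_t&=\epsilon\Delta u-\operatorname{div}G(x,u)+\cR(x,u)&&\text{in }\Omega,\\
u&=v&&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
where $\epsilon>0$, $u(x,t)\in\mathbb{R}^n$, and $G,\cR$ are smooth on $\overline\Omega\times\mathbb{R}^n$. The state space is $X:=L^\infty(\Omega;\mathbb{R}^n)$, the initial state is $u^0$, and solutions are mild solutions. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|:=\|\cdot\|_2$.

An \emph{actuator space} is a finite-dimensional subspace $U$ of $C_c^\infty(\Gamma;\mathbb{R}^n)$, with the scalar product $v\cdot w$ and the norm $|v|$ of $L^2(\Gamma)$. Inputs and feedback laws take values in an actuator space, which the designer chooses. An \emph{equilibrium} is a steady solution $\bu\in X$ for some input $\bv\in C_c^\infty(\Gamma;\mathbb{R}^n)$. It is smooth, by elliptic regularity, and $\bv$ is its trace. We denote by $\cE\subset X$ the set of equilibria, and by $\cE_U$ the set of those with $\bv\in U$.

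\begin{assumption}\label{ass}
For every actuator space $U$ and $M>0$, there are $c_M>0$ and a class $\mathcal{KL}$ function $\varrho_M$ such that all solutions with measurable inputs $v(t)\in U$, $|v(t)|\le M$, are global and satisfy
$\|u(t)\|_\infty\le\varrho_M(\|u^0\|_\infty,t)+c_M$.
\end{assumption}

\begin{example}[Quadratic convection]
Our main application is the scalar equation
\begin{equation}\label{burgers}
u_t=\epsilon\Delta u-(u^2)_{x_1}+\cR(u),\qquad \cR(0)=0.
\end{equation}
The case treated in \cite{cardano,source} is
\begin{equation}\label{interval}
\Omega=(0,1),\qquad u(0,t)=v(t),\qquad u(1,t)=0.
\end{equation}
There, $V=\frac34\|u\|^2$ formally satisfies $\dot V=\phi+\beta v+v^3$, and Cardano's formula gives a value of $v$ for which $\dot V\le-\alpha(V)$, with $\alpha\in\mathcal{K}_\infty$. Since $\beta$ is a multiple of $u_x(0,t)$, this law is an implicit nonlinear boundary condition. Example~\ref{ex:square} shows that it can fail to have global solutions.
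\end{example}

We ask which equilibria of \eqref{plant} have a global CLF and an inverse optimal feedback with a well-posed closed loop.

For finite-dimensional control-affine systems, smooth CLFs correspond to feedback stabilizers that are continuous away from the target \cite{artstein,sontag}, and they yield inverse optimal controllers \cite{sjk}. Degree theory gives obstructions to continuous stabilization \cite{brockett,coron90}. For nonlinear parabolic PDEs, global boundary designs are available under sufficient conditions, such as restrictions on the size of the nonlinearity \cite{kk1,karafyllis,lhachemi}, at most one unstable mode \cite{kk2}, or a free evolution that already approaches the target \cite{xiao}. Regional results for equations that blow up are given in \cite{blowup}.

The closest earlier work is that of Coron and Tr\'elat \cite{corontrelat}. They transfer a one-dimensional semilinear heat equation between any two steady states in the same connected component, by slowly tracking a path of steady states. Their controller depends on time and starts on the path. Steady states that act as barriers to such transfers are studied in \cite{ptz,ruiz}, and open-loop global controllability of a cubic heat equation is proved in \cite{cubic}. In finite dimensions, local controllers along a branch of equilibria are combined by switching in \cite{leonessa}, and local and global controllers are united by hybrid feedback in \cite{prieur}. Here the feedback is smooth and static, the initial state is arbitrary, and connectedness is necessary as well as sufficient.

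\subsection{Main Results}

A map on $X$ is \emph{modal} if it is a $C^\infty$ function of finitely many Fourier coefficients of $u$ in the eigenbasis of the Dirichlet Laplacian.

\begin{definition}
An equilibrium $\bu$ belongs to $\cS$ if there is a bounded modal feedback $v=\kappa(u)$, with $\kappa(\bu)=\bv$, such that all closed-loop solutions converge to $\bu$ in $X$, and the closed loop linearized at $\bu$ has its spectrum in the open left half-plane.
\end{definition}

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass} hold, and let $\cS\ne\emptyset$.
\begin{enumerate}
\item[(i)] $\cS$ is exactly one connected component of $\cE$.
\item[(ii)] For each $\bu\in\cS$ and $\gamma>0$, the bounded modal feedback can be chosen so that
\begin{equation}\label{decay}
\|u(t)-\bu\|_\infty\le Ce^{-\gamma t}\|u^0-\bu\|_\infty
\end{equation}
for all $u^0\in X$, with $C$ uniform on bounded sets.
\item[(iii)] Every bounded continuous feedback from $X$ into an actuator space has a closed-loop equilibrium in $\cS$. It therefore cannot globally stabilize a point of $\cE\setminus\cS$.
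\end{enumerate}
\end{theorem}

\begin{definition}\label{def:clf}
A \emph{CLF with bounded inputs} for $\bu$ is a continuous function $V:X\to[0,\infty)$, vanishing only at $\bu$, with the following property. There are an actuator space $U\ni\bv$, a number $M>0$, and continuous maps $\phi:X\to\mathbb{R}$ and $\beta:X\to U$ such that $V$ is locally absolutely continuous along all solutions with bounded $U$-valued inputs, and
\begin{gather}
\dot V=\phi(u)+\beta(u)\cdot(v-\bv)\quad\text{for a.e. }t,\label{clf1}\\
\phi(u)<M|\beta(u)|\quad\text{for all }u\ne\bu.\label{clf2}
\end{gather}
\end{definition}

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold, and let $\cS\ne\emptyset$. An equilibrium $\bu$ has a CLF with bounded inputs if and only if $\bu\in\cS$. In that case, there is such a CLF $V\in C^1(X)$ for which
\begin{equation}\label{LR}
R:=\max\Big\{1,\frac{|\beta|}{4M}\Big\},\qquad L:=\frac{|\beta|^2}{4R}-\phi
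\end{equation}
satisfy $L(u)\ge\|u-\bu\|^2$, and the bounded feedback
\begin{equation}\label{kstar}
\kappa^*(u):=\bv-\frac{\beta(u)}{2R(u)}
\end{equation}
has the following properties. The closed loop has a unique global solution for each $u^0\in X$, and $\bu$ is globally asymptotically stable in $X$. The resulting input is the unique minimizer, among bounded $U$-valued inputs, of
\begin{equation}\label{cost}
\mathcal{J}:=\int_0^\infty\big(L(u)+R(u)|v-\bv|^2\big)\,dt,
\end{equation}
and the minimum is $V(u^0)$. Well-posedness and stability persist if $\kappa^*-\bv$ is multiplied by any gain $m\ge1/2$.
\end{theorem}

Convection supplies the hypothesis $\cS\neq\emptyset$.

\begin{theorem}\label{thm3}
Consider \eqref{burgers}. Suppose that $|\cR'(u)|\le c_0(1+|u|)$ and that $\Gamma\supset\{x\in\partial\Omega:\nu_1(x)\le0\}$.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass} holds and $\cS\ne\emptyset$.
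\item[(ii)] In the case \eqref{interval}, the following are equivalent: (a)~$0\in\cS$; (b)~every $u^0\in X$ can be steered asymptotically to $0$ in $L^2$ by a locally bounded input; (c)~for every $\sigma>0$, the solution of
\begin{equation}\label{ode}
\begin{gathered}
\epsilon Y''+2YY'+\cR(Y)=0,\\ Y(0)=0,\qquad Y'(0)=\sigma,
\end{gathered}
\end{equation}
exists on $[0,1]$.
\item[(iii)] If $\cR$ is odd, then $0\in\cS$ in the case \eqref{interval}, and also in any dimension when $\Gamma=\partial\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
The integrand of \eqref{cost} dominates $\|u-\bu\|^2+|v-\bv|^2$. The control weight is finite everywhere and equals $1$ near $\bu$.
\end{remark}

\begin{remark}
The results have three limits. Assumption~\ref{ass} excludes plants that blow up. The obstructions in Theorems~\ref{thm1} and~\ref{thm2} concern bounded inputs. Finally, the construction uses compactness and does not give a closed formula for the feedback.
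\end{remark}

\subsection{Examples}

\begin{example}[Arbitrarily many unstable modes]
Take $\cR(u)=\lambda u$ in \eqref{burgers}. The number of unstable eigenvalues at the origin tends to infinity with $\lambda$. For every $\lambda$, Theorems~\ref{thm1}--\ref{thm3} give a smooth static global stabilizer, a CLF, and an inverse optimal feedback. This holds with the single input in \eqref{interval}, and on any domain with $\Gamma=\partial\Omega$.
\end{example}

\begin{example}[An origin outside $\cS$]\label{ex:square}
Take $\cR(u)=\mu u^2$ in \eqref{burgers}, \eqref{interval}. First let $\mu=1$, and suppose that a solution $Y(\xi)$ of \eqref{ode} exists on $[0,\infty)$. The functions $E:=\epsilon Y'+Y^2$ and $Z:=\epsilon Y-E$ satisfy $E'=-Y^2$ and $Z'=E$. If $E(\xi_0)<0$, then $\epsilon Y'\le E(\xi_0)-Y^2$ afterwards, and $Y$ blows up. So $E>0$, and hence $Y\ge0$. If $Z(\xi_0)>0$, then $\epsilon Y\ge Z(\xi_0)$ afterwards, and $E\to-\infty$. So $Z\le0$. This implies both that $E$ is integrable and that $E'\ge-E^2/\epsilon^2$, which is impossible.

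Thus $Y$ blows up. Since $\mu Y(\mu\xi)$ solves the equation with parameter $\mu$, condition (c) fails for large $\mu$, and so does (b). From some initial states, no locally bounded input can achieve $\dot V\le-\alpha(V)$ for all time with $V=\frac34\|u\|^2$. This applies in particular to the Cardano-Lyapunov law.
\end{example}

\begin{example}[Systems with linear convection]
Let $\operatorname{div}G=(b\cdot\nabla)u$ with $b\in\mathbb{R}^d$, and let $u\cdot\cR(x,u)\le C-|u|^2$. The maximum principle for $|u|^2$ gives Assumption~\ref{ass}. If one constant input produces a globally attracting and linearly stable steady state, then $\cS$ is the component of that state, however small $\Gamma$ is.
\end{example}

\section{Proof of the Main Results}

\subsection{Preliminaries}

Assumption~\ref{ass} is in force in this subsection. Let $\Lambda:=-\epsilon\Delta$ with homogeneous Dirichlet conditions, $S(t):=e^{-t\Lambda}$, and $H_\theta:=D(\Lambda^{\theta/2})$, with norm $|\cdot|_\theta$, for $\theta\in\mathbb{R}$. We write
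\[
(\xi,y):=\langle\xi,\Lambda^{-1}y\rangle
\]
for the scalar product of $H_{-1}$. It identifies $L^2$ with the dual of $H_{-2}$. Let $D$ be harmonic extension and $B:=\Lambda D$. Then
\[
\langle Bv,\psi\rangle=-\epsilon\int_\Gamma v\cdot\partial_\nu\psi,
\]
so $B$ takes values in $H_{-7/4}$. With $F(u):=-\operatorname{div}G(\cdot,u)+\cR(\cdot,u)\in H_{-1}$, the plant reads
\begin{equation}\label{abstract}
\dot u=\cF(u,v):=-\Lambda u+F(u)+Bv\quad\text{in }H_{-2}.
\end{equation}
Fix $q:=2d+2$. On bounded subsets of $X$, the H\"older and Sobolev inequalities give $|F'(a)y|_{-1}\le C\|y\|$ and
\begin{equation}\label{Flip}
|(F'(a)-F'(b))y|_{-7/4}\le C\|a-b\|_q\|y\|.
\end{equation}

\begin{lemma}\label{lem:wp}
Let $2\le p<\infty$. Let $\kappa:X\to U$ be bounded, and Lipschitz for the $L^p$ norm on bounded subsets of $X$. The closed loop has a unique global solution for each $u^0\in X$. For $t>0$, $u(t)$ is continuous on $\overline\Omega$ and has trace $\kappa(u(t))$. The difference $w$ of two solutions starting in a bounded set satisfies
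\begin{equation}\label{smooth}
\sup_{0\le t\le1}\|w(t)\|_r+\|w(1)\|_\infty\le C\|w(0)\|_r
\end{equation}
for $p\le r\le\infty$. Moreover, for any bounded input, $|u(t)|_{1/8}$ is bounded in terms of the suprema of $\|u\|_\infty$ and $|v|$ on $[t-1,t]$.
\end{lemma}

\begin{proof}
For $t\le1$, the Gaussian bounds on the Dirichlet heat kernel and its derivatives give
\begin{gather*}
\|S(t)\operatorname{div}h\|_r\le Ct^{-\frac12-\frac d2(\frac1p-\frac1r)}\|h\|_p,\\
\|S(t)Bv\|_p\le Ct^{-1+\frac1{2p}}|v|.
\end{gather*}
The term $\int_0^tS(t-\tau)Bv\,d\tau$ solves the heat equation with boundary data $v$. It is bounded by $\sup_\tau\|v(\tau)\|_\infty$, and it attains continuous data continuously. The other terms of Duhamel's formula are continuous and vanish on $\partial\Omega$ for $t>0$.

For small $T$, Duhamel's formula is thus a contraction, for the norm of $C([0,T];L^p)$, on a ball of bounded functions. Assumption~\ref{ass} makes the solution global. The singular Gronwall lemma \cite[\S7.1]{henry} bounds $\|w\|_p$, and hence the difference of the two inputs. The same lemma in $L^r$, and finitely many applications of the first estimate, give \eqref{smooth}. The last claim follows from $|S(t)\xi|_{1/8}\le Ct^{-15/16}|\xi|_{-7/4}$.
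\end{proof}

For $\bu\in\cE$, let $A_{\bu}:=-\Lambda+F'(\bu)$, acting on $H_{-2}$ with domain $L^2$. A \emph{gain} is a linear modal map $K$ into an actuator space. It is \emph{stabilizing at $\bu$} if $A_{\bu}+BK$ has its spectrum in the open left half-plane. The operator $F'(\bu)+BK$ is bounded from $H_{-1/4}$ to $H_{-7/4}$, so it is a lower-order perturbation. Consequently $A:=A_{\bu}+BK$ generates an analytic semigroup and has compact resolvent. If its spectrum lies in $\{\operatorname{Re}\lambda<-\gamma\}$, then
\begin{equation}\label{semigroup}
\|e^{tA}\xi\|\le Ce^{-\gamma t}\min\{\|\xi\|,\ t^{-7/8}|\xi|_{-7/4}\}.
\end{equation}
This spectral condition is stable under small perturbations in $\mathcal{L}(L^2,H_{-2})$.

Let $\mathcal{P}$ be the set of bounded, self-adjoint, coercive operators $P$ on $H_{-1}$ such that $P-I$ restricts to a compact operator on $L^2$. This set is convex. By the Fredholm alternative, it is closed under inversion.

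\begin{lemma}\label{lem:lin}
For each $\bu\in\cE$ and $\gamma>0$, some gain places the spectrum of $A_{\bu}+BK$ in $\{\operatorname{Re}\lambda<-\gamma\}$. For each stabilizing gain, there is $P\in\mathcal{P}$ such that
\begin{equation}\label{lyap}
((A_{\bu}+BK)y,Py)=-\|y\|^2,\qquad y\in L^2.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the usual Fattorini-Hautus argument \cite{badra}. An adjoint eigenfunction $\psi\in H_2$ satisfies $|\Delta\psi|\le C(|\nabla\psi|+|\psi|)$. By unique continuation \cite{aronszajn}, $\partial_\nu\psi$ cannot vanish on $\Gamma$. The finite-dimensional spectral part with $\operatorname{Re}\lambda\ge-\gamma$ is therefore controllable with some actuator space. Move its poles to the left of $-\gamma$, and approximate the resulting feedback in $\mathcal{L}(L^2,U)$ by a modal one.

For the second claim, write $A=-\Lambda+N$, and let $\dagger$ denote the adjoint for $(\cdot,\cdot)$. Both $N$ and $N^\dagger$ map $H_{-1/4}$ to $H_{-7/4}$. Set
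\[
P:=I+\int_0^\infty e^{tA^\dagger}(N+N^\dagger)e^{tA}\,dt.
\]
The integrand is compact on $L^2$, and it is integrable in norm by \eqref{semigroup} for $A$ and $A^\dagger$. Integrating $\frac d{dt}|e^{tA}y|_{-1}^2$ gives
\[
(y,Py)=2\int_0^\infty\|e^{tA}y\|^2dt.
\]
The right side is equivalent to $|y|_{-1}^2$, because $e^{tA}$ decays on $H_{-1}$ and $-C\|y\|^2\le(Ay,y)\le-\frac12\|y\|^2+C|y|_{-1}^2$. Thus $P\in\mathcal{P}$. Differentiating along $e^{tA}y$ gives \eqref{lyap}.
\end{proof}

Next, let $\kappa$ be a feedback as in the definition of $\bu\in\cS$, with flow $\Phi_t$. Let $A:=A_{\bu}+B\kappa'(\bu)$ have its spectrum in $\{\operatorname{Re}\lambda<-\gamma\}$, with $\gamma>0$. The difference $w=\Phi_ta-\Phi_tb$ solves
\[
\dot w=(A+N_{a,b}(t))w.
\]
Here $N_{a,b}(t)$ is the mean of $F'+B\kappa'$ over the segment $[\Phi_tb,\Phi_ta]$, minus its value at $\bu$. Let $T_{a,b}(t,\tau)$ be the evolution operator of this linear equation.

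\begin{lemma}\label{lem:unif}
Uniformly for $a,b$ in a bounded subset of $X$ and $\tau\ge0$, the operator $T_{a,b}(\tau+t,\tau)$ satisfies the bound \eqref{semigroup}, and
\begin{equation}\label{contract}
\|\Phi_ta-\Phi_tb\|_r\le Ce^{-\gamma t}\|a-b\|_r,\qquad 2\le r\le\infty.
\end{equation}
\end{lemma}

\begin{proof}
All these solutions stay in one bounded subset of $X$, on which $\|\cdot\|_q\le C\|\cdot\|^{2/q}$. By \eqref{Flip}, $N_{a,b}(t)$ is bounded in $\mathcal{L}(L^2,H_{-7/4})$, and it is small when both solutions are $L^2$-close to $\bu$. Variation of constants and the singular Gronwall lemma give the claimed bound on $T_{a,b}$ on any interval where $N_{a,b}$ is small, and on any interval of bounded length.

Taking $b=\bu$ shows that a solution that comes $L^2$-close to $\bu$ stays close. It comes close within a uniform time, since the states at time $1$ have compact closure in $L^2$ and the flow is $L^2$-continuous. This proves the bound on $T_{a,b}$, and \eqref{contract} for $r=2$. The other values of $r$ follow from \eqref{smooth}.
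\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Fix $\bu_0\in\cS$, with feedback $\kappa_0$, and let $\cE_0$ be its component in $\cE$. Step~2 shows that $\cS\subset\cE_0$. To prove the converse, we change $\kappa_0$ only in a thin tube around an arc of equilibria. A core inside the tube carries solutions from $\bu_0$ to the target. The difficulty is that a continuous transition between the core and the exterior could trap solutions. Steps~3--6 arrange that every solution outside the core is led back to $\bu_0$, unless it enters the core first.

\subsubsection{Step 1. Arcs of Equilibria}
Let $K$ be stabilizing at $\bu\in\cE$. The map $\Lambda^{-1}F$ is smooth and compact on $X$. By the Fredholm alternative and the implicit function theorem, the equation
\[
u=\Lambda^{-1}F(u)+D\big(\bv+K(u-\bu)+\xi\big)
\]
has a unique solution $u(\xi)$ near $\bu$ for each small $\xi\in C(\partial\Omega;\mathbb{R}^n)$, and $u(\xi)$ is smooth in $\xi$. Every equilibrium near $\bu$ is of this form. If $U$ contains $\bv$ and the range of $K$, then $\cE_U$ is a smooth manifold near $\bu$, parametrized by $\xi\in U$.

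The paths $\theta\mapsto u(\theta\xi)$ show that the relation ``joined by a path in some $\cE_U$'' has open classes. These classes are therefore the components of $\cE$.

Let $\bu_1\in\cE_0\setminus\{\bu_0\}$, and let $K^1$ be any stabilizing gain at $\bu_1$. Join $\bu_0$ to $\bu_1$ by a path in some $\cE_U$. By compactness, we may enlarge $U$ so that it contains the ranges of $\kappa_0$ and $K^1$, and so that each point of the path has a stabilizing gain with values in $U$. The points of $\cE_U$ with this last property form a manifold. This manifold contains a smooth embedded arc $s\mapsto\bu_s$, $s\in I_4$, which passes through $\bu_0$ at $s=0$ and $\bu_1$ at $s=1$. Here
\[
I_j:=[-ja,\,1+ja],\qquad a>0.
\]
Let $\bv_s$ be the trace of $\bu_s$, and $A_s:=A_{\bu_s}$. With primes denoting derivatives in $s$,
\begin{equation}\label{tangent}
A_s\bu_s'+B\bv_s'=0,\qquad\bu_s'\ne0.
\end{equation}

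\subsubsection{Step 2. Every Bounded Feedback Has an Equilibrium in $\cE_0$}
Let $\kappa$ be bounded and continuous. For $\theta\in[0,1]$, consider the compact fixed point problem in $X$
\[
u=\Lambda^{-1}F(u)+D\big((1-\theta)\kappa_0(u)+\theta\kappa(u)\big).
\]
Its solutions are equilibria, and Assumption~\ref{ass} bounds them uniformly. At $\theta=0$ the only solution is $\bu_0$. It is nondegenerate, so the degree is $\pm1$. By the Leray-Schauder continuation theorem \cite{leray}, a connected set of solutions joins $\theta=0$ to $\theta=1$. Its projection on $X$ lies in $\cE_0$. Hence $\kappa$ has a closed-loop equilibrium in $\cE_0$. In particular, $\cS\subset\cE_0$.

\subsubsection{Step 3. Coordinates along the Arc}
For $\sigma\in I_4$, choose a $U$-valued gain $K^\sigma$ that is stabilizing at $\bu_\sigma$. Take $K^0:=\kappa_0'(\bu_0)$, and take $K^1$ as above. Let $P^\sigma$ be given by Lemma~\ref{lem:lin}, and $Z^\sigma:=(P^\sigma)^{-1}$. For $s$ near $\sigma$,
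\[
((A_sZ^\sigma+BK^\sigma Z^\sigma)y,y)\le-c\|y\|^2.
\]
As in \cite{bernussou}, this inequality is convex in $(Z^\sigma,K^\sigma Z^\sigma)$. Take a finite smooth subordinate partition of unity $\theta_\sigma(s)$ with $\theta_0(0)=\theta_1(1)=1$, and set
\[
P_s:=\Big(\sum_\sigma\theta_\sigma Z^\sigma\Big)^{-1},\quad
K_s:=\Big(\sum_\sigma\theta_\sigma K^\sigma Z^\sigma\Big)P_s .
\]
These families are smooth, $P_s\in\mathcal{P}$, $K_0=K^0$, and $K_1=K^1$. With $\hat A_s:=A_s+BK_s$,
\begin{equation}\label{family}
(\hat A_sy,P_sy)\le-c\|y\|^2,\qquad s\in I_4.
\end{equation}
Put
\[
p_s:=P_s\bu_s',\quad n_s:=(\bu_s',p_s)>0,\quad w_s:=\bv_s'-K_s\bu_s'.
\]
By \eqref{tangent} and \eqref{family},
\begin{equation}\label{push}
Bw_s=-\hat A_s\bu_s',\qquad(Bw_s,p_s)\ge c>0.
\end{equation}

Fix $M:=1+\sup|\kappa_0|+\max_s|\bv_s|$. All inputs used below satisfy $|v|\le M$. By Assumption~\ref{ass} and Lemma~\ref{lem:wp}, there is a set
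\[
\cA:=\{u:\ \|u\|_\infty\le c_{\cA},\ |u|_{1/8}\le c_{\cA}\}
\]
that contains the arc, and in which every solution with $|v|\le M$ eventually remains. This set is compact in $L^2$. On it, convergence in $L^q$, in $L^2$, in $H_{-2}$, and of each Fourier coefficient are equivalent. Topological terms for subsets of $\cA$ are understood relative to $\cA$.

Since $n_s>0$, the hyperplanes $\{(y,p_s)=0\}$ of $H_{-2}$ are transverse to the arc. The inverse function theorem and compactness of the arc give smooth tubular coordinates
\[
u=\bu_s+y,\qquad(y,p_s)=0,
\]
on a neighborhood in $H_{-2}$ of $\{\bu_s:s\in I_3\}$. For small $\rho>0$, define the compact set
\[
\cO:=\{u\in\cA:\ s\in I_3,\ |y|_{-2}\le\rho\}.
\]
As $\rho\to0$, $\|y\|_q\to0$ uniformly on $\cO$. Let $Q:=(y,P_sy)$. The gradients of $s$ and $Q$ for $(\cdot,\cdot)$ belong to $L^2$, and
\begin{equation}\label{grads}
\nabla s=\frac{p_s}{n_s-(y,p_s')},\quad
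\nabla Q=2P_sy+(y,P_s'y)\nabla s.
\end{equation}
For the functions $W$ used below, we write
\[
\dot W(u,v):=(\cF(u,v),\nabla W(u)).
\]
This expression is continuous on $\cO\times U$ and affine in $v$. It is the derivative of $W$ along closed-loop solutions, because these are continuous in $L^2$ and $C^1$ in $H_{-2}$.

We need three facts, valid for small $\rho$.

\emph{(F1) If $u\in\cO$ and $y\ne0$, some input with $|v|\le M$ gives $\dot s=0$ and $\dot Q<0$.}

Take $v=\bv_s+K_sy+\lambda w_s$ with $\lambda\in\mathbb{R}$. By \eqref{Flip} and \eqref{push},
\[
\cF(u,v)=\hat A_s(y-\lambda\bu_s')+\zeta,\quad|\zeta|_{-2}\le C\|y\|_q\|y\|,
\]
where $\zeta$ does not depend on $\lambda$. By \eqref{push}, there is $\lambda=O(\|y\|)$ with $(\cF,p_s)=0$. Then $|v|\le M$, $\dot s=0$, and
\begin{align*}
\tfrac12\dot Q&=(\cF,P_s(y-\lambda\bu_s'))\\
&\le-c\|y-\lambda\bu_s'\|^2+C\|y\|_q\|y\|^2.
\end{align*}
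Since $\lambda n_s=-(y-\lambda\bu_s',p_s)$, we have $\|y\|\le C\|y-\lambda\bu_s'\|$. This proves (F1).

\emph{(F2) If $y=0$, the inputs $\bv_s\pm w_s/|w_s|$ give $\dot Q=0$ and $\pm\dot s>0$.}

This follows from \eqref{push} and \eqref{grads}.

\emph{(F3) Let $i\in\{0,1\}$, and let $k$ be modal, with $k(\bu_i)=\bv_i$ and $k'(\bu_i)=K_i$. Near $\bu_i$ in $\cA$, the derivative of $n_i(s-i)^2+Q$ under $v=k(u)$ is at most $-c\|u-\bu_i\|^2$.}

Indeed, by \eqref{grads} the gradient of this function is $2P_i(u-\bu_i)+O(\|u-\bu_i\|^2)$ in $L^2$. By \eqref{Flip}, $\cF(u,k(u))=\hat A_i(u-\bu_i)+o(\|u-\bu_i\|)$ in $H_{-2}$. Now use \eqref{family}.

\subsubsection{Step 4. A Lyapunov Function Compatible with $\kappa_0$}
Let $W_0:=n_0s^2+Q$. Away from $\bu_0$, this function need not decrease under $\kappa_0$, so we modify it. Define $B^*:L^2\to U$ by $B^*p\cdot v=(Bv,p)$, and set
\[
z_s:=B^*\nabla W_0(\bu_s)=\frac{2n_0s}{n_s}B^*p_s,\quad
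d_s:=\kappa_0(\bu_s)-\bv_s.
\]
For $s\ne0$, \eqref{push} gives $z_s\ne0$. Also $d_s\ne0$, because $\bu_0$ is the only closed-loop equilibrium of $\kappa_0$. By (F3), $z_s\cdot d_s<0$ for small $s\ne0$.

There is a smooth map $z:I_3\times[0,1]\to U$ such that:
\begin{enumerate}
\item[(z1)] $z(s,r)\ne0$ if $s\ne0$;
\item[(z2)] $z(s,r)=z_s$ if $s$ is near $0$, and also if $r=0$ and $s\in I_1$;
\item[(z3)] for $s\ne0$, $z(s,r)\cdot d_s<0$ if $r=1$ or $s\notin\operatorname{int}I_2$.
\end{enumerate}
To construct it, let $\tilde z_s:=\theta(s)z_s-(1-\theta(s))d_s$, where $\theta$ is a cutoff with small support that equals $1$ near $0$. Then $\tilde z_s\cdot d_s<0$ for all $s\ne0$. Choose a smooth function $\lambda(s)$ that has the sign of $s$, equals $s$ near $0$, and takes values where $\theta=1$. Move the argument of $z$ linearly from $s$ to $\lambda(s)$, and then move that of $\tilde z$ from $\lambda(s)$ back to $s$. After a smooth reparametrization, this is a homotopy in $r$ from $z_s$ to $\tilde z_s$. It vanishes only for $s=0$ and is stationary near $s=0$. Finally, replace $r$ by $r+(1-r)\vartheta(s)$, where $\vartheta$ is a cutoff equal to $0$ on $I_1$ and to $1$ outside $\operatorname{int}I_2$.

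The map $g\mapsto(B^*g,(\bu_s',g))$ from $L^2$ to $U\times\mathbb{R}$ is onto. Indeed, if $Bv+\alpha\bu_s'=0$, testing against $C_c^\infty(\Omega)$ gives $\alpha=0$, and then $v=0$. Let $g(s,r)\in L^2$ be the solution of least norm of
\[
B^*g=z(s,r)-z_s,\qquad(\bu_s',g)=0.
\]
It is smooth in $(s,r)$ and vanishes where $z(s,r)=z_s$.

Let $\chi:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For small $\eta>0$, set
\[
r(u):=\chi(\eta\log|y|_{-2}),\qquad W:=W_0+\big(y,g(s,r(u))\big),
\]
with $r=0$ where $y=0$. The logarithmic cutoff satisfies $\|\nabla r\|\le C\eta/|y|_{-2}$. Therefore, in $L^2$,
\begin{align*}
\nabla W&=\nabla W_0+g+(y,\partial_sg)\nabla s+(y,\partial_rg)\nabla r\\
&=\nabla W_0(\bu_s)+g+O(\|y\|+\eta).
\end{align*}
Since $\cF(u,v)=B(v-\bv_s)+O(\|y\|)$ in $H_{-2}$, we obtain
\begin{equation}\label{Wdot}
\dot W(u,v)=z(s,r)\cdot(v-\bv_s)+O(\|y\|+\eta)
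\end{equation}
for $|v|\le M$, with constants independent of small $\rho$ and $\eta$. Define
\[
\cN:=\{u\in\cO:\ s\in\operatorname{int}I_2,\ |y|_{-2}<e^{-1/\eta}\}.
\]
This set is open when $e^{-1/\eta}<\rho$.

Choose $s_1>0$ so small that, for small $\rho$, we have $W=W_0$ on $\cO\cap\{|s|\le s_1\}$, and (F3) applies there to $\kappa_0$. For $|s|\ge s_1$, the inequalities in (z1) and (z3) hold with a uniform margin. Use \eqref{Wdot} there, with $v=\bv_s-z/|z|$ or with $v=\kappa_0(u)$. We can thus fix $\rho$ so that, for all small $\eta$:

\emph{(F4) At each $u\in\cO\setminus\{\bu_0\}$, some input with $|v|\le M$ gives $\dot W<0$. On $\cO\setminus\cN$, the input $\kappa_0(u)$ does so.}

Next, fix $b>0$ so small that the closure of
\[
\cB:=\{u\in\cO:\ W_0(u)<b\}
\]
lies in $\{|s|<s_1,\ |y|_{-2}<\rho\}$. This is an open neighborhood of $\bu_0$, independent of $\eta$. For small $\eta$ we also have:

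\emph{(F5) A solution segment for $\kappa_0$ that lies in $\cA\setminus\cB$ and has both endpoints in $\overline\cN$ is contained in $\cO$.}

Suppose that this fails along a sequence $\eta\to0$. By Lemma~\ref{lem:unif}, the offending segments have bounded duration. By \eqref{smooth}, a subsequence converges uniformly in $L^2$ to a solution segment from $\bu_s$ to $\bu_\sigma$, with $s,\sigma\in I_2$ and $\sigma\ne0$. Its duration is positive, since the offending segments leave $\cO$, while $\bu_s$ is interior to $\cO$. By Lemma~\ref{lem:wp}, the trace of $\bu_\sigma$ is then $\kappa_0(\bu_\sigma)$. This contradicts $d_\sigma\ne0$.

We now fix $\eta$ so that (F4) and (F5) hold.

\subsubsection{Step 5. The Feedback}
For $\delta>0$, choose a smooth function $j$ on $I_3$ that equals $n_1(s-1)^2$ near $s=1$ and satisfies
\begin{gather*}
(s-1)j'(s)>0\quad\text{for }s\ne1,\\
j(0)<\delta<\min\{j(-a),j(1+a)\}.
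\end{gather*}
Define $W_1:=j(s)+Q$ and the core
\[
\cC:=\{u\in\cO:\ W_1(u)\le\delta\}.
\]
On $\cC$ we have $s\in\operatorname{int}I_1$ and $|y|_{-2}^2\le C\delta$. Fix $\delta$ so small that $|y|_{-2}<e^{-2/\eta}$ on $\cC$. Then $\cC\subset\cN$, and $W=W_0$ near $\cC$. Both $\bu_0$ and $\bu_1$ lie in $\{W_1<\delta\}$.

We seek a modal feedback with $|\kappa|\le M$ such that
\begin{enumerate}
\item[(k1)] $\kappa=\kappa_0$ on $\cA\setminus\cN$;
\item[(k2)] $\dot W(u,\kappa(u))<0$ on $\{u\in\cO:W_1\ge\delta\}$;
\item[(k3)] $\dot W_1(u,\kappa(u))<0$ on $\cC\setminus\{\bu_1\}$.
\end{enumerate}
Each $u\in\cA$ has a neighborhood on which one modal law meets all three requirements:
\begin{itemize}
\item If $u\notin\cN$, use $\kappa_0$, by (F4).
\item If $u\in\cN\setminus\cC$, use the constant given by (F4).
\item If $u\in\cC$ and $y\ne0$, use the constant given by (F1). It decreases both $W$ and $W_1$.
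\item If $u=\bu_s\in\cC$ and $s\ne1$, use the constant in (F2) for which $(s-1)\dot s<0$. It decreases $W_1$. If $W_1(u)=\delta$, then $s\notin[0,1]$, so $s\dot s<0$ and $W$ decreases too.
\item If $u=\bu_1$, use the affine law $\bv_1+K^1(\,\cdot-\bu_1)$, by (F3).
\end{itemize}
We glue these laws as in \cite{artstein}. By compactness, there are finitely many of them, $k_1,\dots,k_J$, and modal cutoffs $\chi_i:X\to[0,1]$, with the following properties. The sets $\{\chi_i=1\}$ cover $\cA$. On $\{\chi_i>0\}$ we have $|k_i|\le M$, and on $\cA\cap\{\chi_i>0\}$ the law $k_i$ meets the requirements. The first law is the affine one, and $\chi_1=1$ near $\bu_1$. Set
\[
\kappa:=\kappa_0+\sum_{i=1}^J\chi_i\prod_{l<i}(1-\chi_l)\,(k_i-\kappa_0).
\]
This feedback is modal and bounded by $M$, and it equals the affine law near $\bu_1$. On $\cA$ it is a convex combination of the active $k_i$. It therefore satisfies (k1)--(k3).

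\subsubsection{Step 6. Global Convergence}
Consider a closed-loop solution for $\kappa$. After a shift of time, it stays in $\cA$. Suppose that it never meets $\cC$.

If it enters $\cB$, it stays there, by (k2). If it never enters $\cB$, it visits $\cN$ at arbitrarily large times. Otherwise it would eventually follow $\kappa_0$, by (k1), and converge to $\bu_0$. Between visits it does follow $\kappa_0$, and so it stays in $\cO$ by (F5).

In both cases, the solution eventually remains in the compact set $\{u\in\cO:W_1\ge\delta\}$. On this set $W$ is bounded and $\dot W\le-c<0$, which is a contradiction.

The solution therefore meets $\cC$. By (k3) and compactness, it stays in $\cC$ and converges to $\bu_1$ in $L^2$. By \eqref{smooth}, it converges in $X$. Thus $\bu_1\in\cS$, which proves (i). Statement (iii) follows from Step~2.

The gain $K^1$ was arbitrary, so Lemmas~\ref{lem:lin} and~\ref{lem:unif} give (ii) for $\bu_1$. To obtain (ii) for $\bu_0$, repeat the construction starting from any other point of $\cE_0$. Such points exist by Step~1.

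\subsection{Proof of Theorem \ref{thm2}}

\subsubsection{Step 1. Necessity}
Suppose that $\bu\notin\cS$ has a CLF with bounded inputs. At a point $u$ of the closed set $\cS\cap\cE_U$, the right side of \eqref{clf1} vanishes when $v$ is the trace of $u$. Together with \eqref{clf2}, this gives $\beta(u)\ne0$. By Tietze's theorem, $\bv-M\beta/|\beta|$ extends from this set to a bounded continuous $U$-valued feedback on $X$. Theorem~\ref{thm1}(iii) gives a closed-loop equilibrium in $\cS\cap\cE_U$. There $0=\dot V=\phi-M|\beta|<0$, a contradiction.

\subsubsection{Step 2. Construction of the CLF}
Let $\bu\in\cS$. After a translation, $\bu=0$ and $\bv=0$. Let $\kappa$ be a stabilizing modal feedback with flow $\Phi_t$, and let $M>\sup|\kappa|$. We use the classical converse construction \cite{massera}:
\[
V(a):=\int_0^\infty l(\Phi_ta)\,dt,\qquad l(u):=\|u\|^2+|\kappa(u)|^2.
\]
Constants below are uniform on bounded subsets of $X$. Along the flow, $\frac d{dt}|u|_{-1}^2\ge-C\|u\|^2$. With \eqref{contract}, this gives
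\begin{equation}\label{Vbounds}
c|a|_{-1}^2\le V(a)\le C\|a\|^2.
\end{equation}

Let $h_{a,b}(t)$ be the mean of the $L^2$-gradient of $l$ over $[\Phi_tb,\Phi_ta]$. Then $V(a)-V(b)=\Psi_{a,b}(a-b)$, where
\[
\Psi_{a,b}(\xi):=\int_0^\infty\langle h_{a,b}(t),T_{a,b}(t,0)\xi\rangle\,dt.
\]
By Lemma~\ref{lem:unif}, $\Psi_{a,b}$ is a bounded functional on $H_{-7/4}$. It depends on $(a,b)$ in a Lipschitz way for the $L^q$ norm. Indeed, by \eqref{Flip} and \eqref{contract}, this is true of $h_{a,b}(t)$ and $N_{a,b}(t)$, uniformly in $t$. Moreover, $T_{a,b}(t,0)-T_{a',b'}(t,0)$ equals
\[
\int_0^tT_{a,b}(t,\tau)\,(N_{a,b}-N_{a',b'})(\tau)\,T_{a',b'}(\tau,0)\,d\tau,
\]
and the kernel $t^{-7/8}e^{-\gamma t}$ is integrable. Hence $V\in C^1(X)$, with derivative $\Psi_{a,a}$. The formula
\[
\beta(a)\cdot v:=\Psi_{a,a}(Bv)
\]
defines a map $\beta:X\to U$ that is $L^q$-Lipschitz on bounded sets, with $\beta(0)=0$.

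Now let $u$ be a solution with bounded input $v$. Compare $a:=u(t+\tau)$ with $b:=\Phi_\tau u(t)$. By Duhamel's formula, $|a-b|_{-7/4}\le C\tau$. At Lebesgue points of $v$,
\[
a-b=\tau B\big(v(t)-\kappa(u(t))\big)+o(\tau)\quad\text{in }H_{-7/4}.
\]
Also $V(b)-V(u(t))=-\int_0^\tau l(\Phi_\theta u(t))\,d\theta$. So $V(u(t))$ is Lipschitz, and \eqref{clf1} holds with
\[
\phi:=-\|u\|^2-|\kappa|^2-\beta\cdot\kappa.
\]
This formula also gives \eqref{clf2}.

\subsubsection{Step 3. Stability and Optimality}
By \eqref{LR},
\[
L-\|u\|^2=|\kappa|^2+\beta\cdot\kappa+\frac{|\beta|^2}{4R}.
\]
If $R=1$, the right side is $|\kappa+\beta/2|^2$. If $R>1$, its last term is $M|\beta|$. It is nonnegative in both cases. Completing the square, as in \cite{sjk,source}, gives
\begin{equation}\label{hjb}
\dot V+L+R|v|^2=R|v-\kappa^*(u)|^2.
\end{equation}

The feedback $\kappa^*$ is the projection of $-\beta/2$ onto the ball of radius $2M$. Lemma~\ref{lem:wp}, with $p=q$, thus applies to $m\kappa^*$. For $m\ge1/2$, \eqref{hjb} yields
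\[
\dot V=-L-(2m-1)R|\kappa^*|^2\le-\|u\|^2.
\]
By \eqref{Vbounds}, $|u(t)|_{-1}\le Ce^{-ct}\|u^0\|$. For $t\ge1$, the solution is bounded in $X\cap H_{1/8}$. Interpolation gives $\|u(t)\|_q\le C|u(t)|_{-1}^\theta$ for some $\theta>0$. With \eqref{smooth}, this proves global asymptotic stability in $X$.

Finally, let $v$ be a bounded input of finite cost. Then $\|u(t_i)\|\to0$ along some sequence $t_i\to\infty$, and so $V(u(t_i))\to0$. Integrating \eqref{hjb} gives
\[
\mathcal{J}=V(u^0)+\int_0^\infty R|v-\kappa^*(u)|^2dt.
\]
The closed-loop input has finite cost, again by \eqref{hjb}. It is therefore the unique minimizer, and the minimum is $V(u^0)$.

\subsection{Proof of Theorem \ref{thm3}}

We may assume that $0\le x_1\le\ell$ on $\overline\Omega$. Let $\mathcal{L}u$ denote the right side of \eqref{burgers}. Note that $|\cR(u)|\le c_0(|u|+u^2)$, and set $k:=c_0+1$ and $c_1:=\epsilon k^2+c_0$.

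\subsubsection{Step 1. Ultimate Boundedness}
For $\alpha>0$,
\begin{equation}\label{super}
\mathcal{L}(\alpha e^{kx_1})\le\alpha(c_1-\alpha)e^{kx_1}.
\end{equation}
Let $c:=\max\{c_1,\sup v\}$, and let $\dot\alpha=\alpha(c-\alpha)$ with $\alpha(0)=c+\|u^0\|_\infty$. By comparison, $u\le\alpha(t)e^{kx_1}$. The symmetry $(u,x_1)\mapsto(-u,\ell-x_1)$ gives a similar lower bound. This proves Assumption~\ref{ass}. It also shows that, for nonnegative inputs of any size, every solution eventually satisfies
\begin{equation}\label{lower}
u\ge-c_2,\qquad c_2:=2c_1e^{k\ell}.
\end{equation}

\subsubsection{Step 2. A Strong Inflow Gives a Point of $\cS$}
There is a smooth function $\psi\ge0$ with $\psi_{x_1}<0$ on $\overline\Omega$ and with trace in $C_c^\infty(\Gamma)$. To see this, use the coordinates $x=\xi-\tau(1,0,\dots,0)$ near the outflow boundary, where $\xi\in\partial\Omega$ and $\nu_1(\xi)>0$. Set
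\[
\psi:=e^{-x_1}\big(1-\theta(\xi)\chi(\tau)\big).
\]
Here $\theta$ is a cutoff, compactly supported in $\{\nu_1>0\}$ and equal to $1$ near $\partial\Omega\setminus\Gamma$. The function $\chi$ is nonincreasing, has small support, and satisfies $\chi(0)=1$ and $\chi'(0)<0$. The product $\theta\chi$ is extended by zero.

Fix $\lambda$ so large that $\lambda\psi_{x_1}\le-k$ and that $\varphi:=e^{\lambda\psi}-1$ satisfies $\epsilon\Delta\varphi\ge c_0\varphi$. Then $\varphi_{x_1}\le-k\varphi$, and so $\mathcal{L}(m\varphi)\ge0$ for all $m>0$. The solution starting at $m\varphi$, with its trace as constant input, increases to an equilibrium above $m\varphi$.

We claim that, for $m$ large, \emph{every equilibrium $\bu\ge m\varphi$ belongs to $\cS$, with the constant feedback $\bv$.} Consider the weight
\[
\omega:=e^{\lambda\psi}(1-e^{-\lambda_1\psi}).
\]
It is positive in $\Omega$ and satisfies $\omega_{x_1}\le-k\omega$. On $\{\psi=0\}$,
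\[
\Delta\omega=(2\lambda\lambda_1-\lambda_1^2)|\nabla\psi|^2+\lambda_1\Delta\psi.
\]
We can thus fix $\lambda_1$ so large that
\[
\Theta:=\epsilon\Delta\omega+2c_2|\omega_{x_1}|+k\omega<0\quad\text{on }\{\psi=0\}.
\]
By compactness, $\Theta\le m\varphi\omega$ on $\overline\Omega$ for large $m$.

Let $u$ be a solution with input $\bv$. Then $w:=u-\bu$ vanishes on $\partial\Omega$ and solves $w_t=\epsilon\Delta w-(bw)_{x_1}+aw$. Once \eqref{lower} holds,
\[
b=u+\bu\ge|u|+\bu-2c_2,\qquad a\le c_0(1+|u|+\bu).
\]
It follows that
\[
\epsilon\Delta\omega+b\omega_{x_1}+a\omega\le\Theta-\omega-\bu\omega\le-\omega.
\]
Kato's inequality now gives
\begin{equation}\label{L1}
\frac d{dt}\int_\Omega\omega|w|\,dx\le-\int_\Omega\omega|w|\,dx.
\end{equation}
Since $w$ is bounded, it tends to $0$ in $L^2$, and then in $X$ by \eqref{smooth}. The linearized equation has the coefficients obtained for $u=\bu$, so it also satisfies \eqref{L1}. It therefore has no eigenvalue in the closed right half-plane. This proves the claim and (i).

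\subsubsection{Step 3. The Interval}
In the case \eqref{interval}, the equilibria are the functions $Y(1-x)$, where $Y$ solves \eqref{ode} on $[0,1]$ for some $\sigma\in\mathbb{R}$. The equilibrium of Step~2 has $\sigma>0$. Under (c), decreasing $\sigma$ to $0$ connects it to the origin. So (c) implies (a), by Theorem~\ref{thm1}. Clearly (a) implies (b).

Suppose that (c) fails, so that some $Y$ with $\sigma>0$ has maximal interval $[0,\xi_*)$ with $\xi_*\le1$. The function $Z:=\epsilon Y+\int_0^\xi Y^2$ satisfies
\[
Z'=\epsilon Y'+Y^2=\epsilon\sigma-\int_0^\xi\cR(Y).
\]
If $Y$ were bounded below, we would have $Z'\le C+CZ$. Then $Y$ and $Y'$ would be bounded, and $Y$ would extend. Thus $Y(\xi_i)\to-\infty$ along a sequence $\xi_i\to\xi_*$.

Each maximal interval on which $Y>0$ therefore has zero end values. Comparison with \eqref{super} on these intervals shows that $Y$ is bounded above. Take $u^0\ge\sup Y$, any locally bounded input, and any $T>0$. For large $i$, $Y(\xi_i)$ is below the infimum of $u$ on $(0,1)\times(0,T)$. Comparison on $(1-\xi_i,1)$ gives $u(x,T)\ge Y(1-x)$. Since $Y>0$ for small $\xi>0$ and $T$ is arbitrary, (b) fails. This proves (ii).

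\subsubsection{Step 4. Odd Reactions}
If $\cR$ is odd, the equation in \eqref{ode} is invariant under $Y(\xi)\mapsto-Y(2\xi_0-\xi)$. A solution with two zeros is thus odd about both, and hence periodic. A solution with $\sigma>0$ and no second zero is bounded below, and so it extends, as in Step~3. All solutions of \eqref{ode} with $\sigma>0$ therefore exist on $[0,\infty)$. This settles the case \eqref{interval}.

If $\Gamma=\partial\Omega$, the functions $Y(\ell+1-x_1)$, $\sigma\ge0$, form a path in $\cE$ that starts at $0$. Step~2, applied on the interval $(0,\ell+1)$, shows that this path contains states that exceed any given constant on $\Omega$. By the claim in Step~2, the path meets $\cS$. Theorem~\ref{thm1} gives $0\in\cS$.

\section{Controllability without a CLF}

In Theorem~\ref{thm3}(ii), the origin lies outside $\cS$ only when it is not globally asymptotically controllable. For systems, the obstruction of Theorem~\ref{thm1} goes further. Fix $\mu$ large as in Example~\ref{ex:square}, and consider on $(0,1)$
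\begin{equation}\label{pair}
\begin{aligned}
z_t&=\epsilon z_{xx},\\
w_t&=\epsilon w_{xx}-(w^2)_x+\mu w^2+h,\\
h&:=x\big[(1-x)z_x+z\big].
\end{aligned}
\end{equation}
Both components are actuated at $x=0$ and vanish at $x=1$. This system is of the form \eqref{plant}.

\begin{theorem}\label{thm4}
System \eqref{pair} satisfies Assumption~\ref{ass}. Every initial state can be steered asymptotically to the origin in $L^2$, by inputs bounded independently of that state. However, the origin has no CLF with bounded inputs, and no bounded continuous static feedback stabilizes it globally.
\end{theorem}

\begin{proof}
For inputs bounded by $M$, the gradient estimates for the heat equation give
\[
\|h(t)\|_\infty\le C\big(M+t^{-1/2}e^{-ct}\|z(0)\|_\infty\big).
\]
Adding $\|h(t)\|_\infty$ to the equation for $\alpha$ below \eqref{super} proves Assumption~\ref{ass}.

Let $\bar w$ be a strong-inflow equilibrium of the scalar equation. Under the constant input $(0,\bar w(0))$, the source $h$ decays exponentially. Then \eqref{lower} eventually holds, and \eqref{L1} holds up to a term that tends to zero. The linearization is triangular and stable. Hence $(0,\bar w)\in\cS$.

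At an equilibrium, $z$ is a multiple of $1-x$, and so $h=0$. The set $\cE$ is thus the product of a line with the equilibrium set of the scalar equation. By Example~\ref{ex:square} and Theorems~\ref{thm1} and~\ref{thm3}, the states $0$ and $\bar w$ lie in different components of the latter. The origin of \eqref{pair} is therefore outside $\cS$. Theorems~\ref{thm1} and~\ref{thm2} give the two negative claims.

To steer the state, keep $w(0,t)=0$ and observe that
\[
h=-\frac x\epsilon\int_x^1(1-x')\,z_t(x',t)\,dx'.
\]
Fix a small $\eta\in(0,1/2)$. First keep $z(0,t)=0$, until the contribution of the initial state to $|h|$ stays below $\eta$, and $w$ lies below a fixed stationary supersolution for the source $1$. Then increase $z(0,t)$ at a rate $\lambda$ for a time $T$. Decrease it at the rate $\epsilon\eta$ until it vanishes, and keep it at zero afterwards.

The maximum principle for the forced part of $z_t$ shows that $h\le2\eta$ from the start of the ramp on. Hence $w\le c_3$, with $c_3$ independent of $\lambda$, $T$, and the initial state. After one unit of time on the upward ramp, $h\le1-c\lambda x(1-x)^3$. The positive part $w_+$ satisfies
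\begin{equation}\label{wplus}
\frac12\frac d{dt}\|w_+\|^2=-\epsilon\|\partial_xw_+\|^2+\int_0^1(\mu w_+^2+h)w_+\,dx.
\end{equation}
On the rest of this ramp, the last integral is at most
\[
c_3\int_0^1\big(\mu c_3^2+1-c\lambda x(1-x)^3\big)_+dx,
\]
which tends to $0$ as $\lambda\to\infty$. We can thus fix $\lambda$ and $T$, independently of the initial state, so that $\|w_+\|\le\epsilon/\mu$ at the end of the ramp.

While this bound holds,
\[
\mu\int_0^1w_+^3\,dx\le\frac\mu\pi\|w_+\|\,\|\partial_xw_+\|^2\le\frac\epsilon2\|\partial_xw_+\|^2.
\]
For small $\eta$, \eqref{wplus} shows that the bound persists. Consequently,
\[
\frac12\frac d{dt}\|w\|^2\le-\frac\epsilon2\|w_x\|^2+\|h\|\,\|w\|.
\]
Once the input has returned to zero, $z$ and $h$ tend to zero, and therefore so does $w$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, the equilibria that a bounded modal feedback stabilizes globally, with a stable linearization, form one connected component whenever any exist. They are then exactly the equilibria with a CLF with bounded inputs, and each has a well-posed inverse optimal feedback. Under the hypotheses of Theorem~\ref{thm3}, quadratic convection guarantees that this component exists. It remains open to characterize when $\cS\ne\emptyset$ for general plants, and to decide what unbounded feedback can achieve outside $\cS$.

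\end{document}
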